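# A SHORT PROOF OF THE CHARACTERIZATION OF MONOTONIC PATHS IN CONCAVE GROWTH MODELS WITH A UNIMODAL POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akao (2025) characterized the best monotonic path in a concave, one-state growth model whose optimal policy is unimodal with one interior steady state. That path starts in the same direction as the optimal path, comes to rest in finite time, and has a concave value function. We give a short proof that uses no subgradients or support prices. The key step is Jensen's inequality: an ascending path and a descending path from the same stock cannot both be better than staying there. Three further assertions of the original paper are false in its stated generality. They concern strict undershooting of the steady state, the stocks at which time inconsistency occurs, and, when utility is only weakly increasing in the current stock, strict monotonicity of the value function. We give counterexamples and prove each assertion under an explicit additional condition.

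**Keywords.** Jensen's inequality; Monotonic path; Optimal growth; Time inconsistency.

**2020 MSC.** 91B62.

## 1. INTRODUCTION

Optimal paths of concave growth models may oscillate and may even be chaotic [3, 4, 7]. Akao [1] asked what happens when the planner must choose a path that never reverses direction. His main result, given in Propositions 3.2–3.5 and Corollary 3.6 of [1], describes the best such path when the optimal policy is unimodal. It is the basis of his analysis of local stability and value loss, which we do not revisit.

The proof in [1], the only one we know, treats the ascending and descending problems by different methods. It repeats a mixing argument case by case. It then uses three lemmas on subgradients and support prices to show that a planner who may only descend stays put below the steady state. Auxiliary concave functions and a further subgradient calculation give the shape of the value function.

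This paper derives the characterization from two elementary lemmas. The first says that if a monotone path in one direction beats the constant path, then the constant path is the unique optimum in the other direction. It replaces the whole support-price argument, as well as the separate argument for the ascending problem above the steady state. Applying Jensen's inequality to the discounted average of a path is a known device, used in the primal approach to stationary optimal stocks of Khan and Mitra [6]. Here we apply it to a mixture of two opposite paths. The second lemma says that a constrained planner never passes, in moving away from the optimal choice, a stock at which the constraint is costless. This is Akao's mixing argument, reduced to a single inequality. Our concavity argument also keeps his observation that the constrained and unconstrained value functions touch at the steady state.

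We prove every assertion of the characterization in its original generality, with three exceptions. Those three are false in that generality, so we prove them under additional conditions and show by example that the conditions cannot simply be dropped.

Section 2 sets out the model, and Section 3 states the characterization. Section 4 presents the counterexamples. Section 5 compares the two proofs and extends the result on direction beyond unimodal policies. The proofs are in the Appendix, where Sections 6.1 and 6.2 contain the entire proof of the main theorem.

## 2. MODEL

### 2.1. Optimal growth model and policy function

We use the model of [1] on its normalized state space $[0,1]$. Let $\rho\in(0,1)$ be the discount factor, $\Gamma(x)\subset[0,1]$ the set of stocks attainable from $x$, and $D$ the graph of $\Gamma$.

- $(A.\Gamma)$ $D$ is compact and convex, $\Gamma(0)=\{0\}$, and $[0,x]\subset\Gamma(x)\subset\Gamma(x')$ whenever $x\le x'$.
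- $(A.U)$ $u:D\to\mathbb R$ is continuous and concave. It is nondecreasing in $x$ and strictly decreasing in $y$, and $u(x,x)$ is strictly increasing.

Convexity of $D$ is implicit in [1], where the optimization problems are treated as concave throughout. The rest of $(A.\Gamma)$ follows from the assumptions on technology listed there.

A *path* from $x$ is a sequence $\mathbf x=\{x_t\}_{t\ge0}$ with $x_0=x$ and $(x_{t-1},x_t)\in D$ for all $t\ge1$. Its value, and that of the constant path at $x$, are
$$U(\mathbf x)=\sum_{t\ge1}\rho^{t-1}u(x_{t-1},x_t),\qquad f(x)=\frac{u(x,x)}{1-\rho}.$$
Let $V_c(x)$ be the maximum of $U$ over all paths from $x$. A maximizer is called *completely optimal*. As in [1], we assume:

- $(A.H)$ For each $x$, the function $y\mapsto u(x,y)+\rho V_c(y)$ has a unique maximizer $h(x)$ on $\Gamma(x)$, and $h$ is continuous. There are $0<x^p<x^0<1$ such that $h$ is strictly increasing on $[0,x^p]$ and strictly decreasing on $[x^p,1]$, with $h(x)>x$ on $(0,x^0)$ and $h(x)<x$ on $(x^0,1)$.

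Thus $0$ and $x^0$ are the fixed points of $h$. For $i\ge0$, let $x^{i+1}$ be the unique stock below $x^i$ with $h(x^{i+1})=x^i$. The sequence decreases to a fixed point of $h$, hence to $0$. With the convention $x^{-1}=1$, the shape of $h$ gives
$$h([x^{i+1},x^i])\subset[x^i,x^{i-1}]\quad(i\ge0),\qquad h(x)<x^0\quad(x>x^0).\tag{2.1}$$

### 2.2. Monotonic path

A path is *ascending* if it is nondecreasing and *descending* if it is nonincreasing. The corresponding choice sets are the intervals $\Gamma_a(x)=\Gamma(x)\cap[x,1]$ and $\Gamma_d(x)=[0,x]$. Let $V_a(x)$ and $V_d(x)$ be the maxima of $U$ over ascending and descending paths from $x$.

We use the following standard facts of discounted dynamic programming [8, Chapter 4]. The three maxima are attained, and $V_c$, $V_a$, $V_d$ are concave. For $j=a,d$,
$$V_j(x)=\max_{y\in\Gamma_j(x)}\{u(x,y)+\rho V_j(y)\}.$$
If $H_j(x)$ denotes the set of maximizers, a path is optimal for problem $j$ exactly when $x_t\in H_j(x_{t-1})$ for all $t\ge1$. Likewise, the completely optimal paths are the orbits of $h$. Clearly $f\le V_j\le V_c$.

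**Definition 2.1.** Put $V_m=\max\{V_a,V_d\}$. A *monotonic path* from $x$ is an ascending or descending path with value $V_m(x)$. It is *time-consistent* if each of its tails is a monotonic path from the stock at which that tail begins.

## 3. CHARACTERIZATION OF THE MONOTONIC PATH

**Theorem 3.1.** *Assume $(A.\Gamma)$, $(A.U)$ and $(A.H)$.*

**(a)** *For $i\ge0$, $H_a(x^{i+1})=\{x^i\}$, and $H_a(x)\subset[x^i,x^{i-1}]$ for $x\in[x^{i+1},x^i]$. For $x=0$ and $x\ge x^0$, $H_a(x)=\{x\}$. Hence an optimal ascending path from $[x^{i+1},x^i]$ is constant from period $i+1$ on, at a level in $[x^0,1]$.*

**(b)** *$H_d(x)=\{x\}$ for $x\le x^0$, and $H_d(x)\subset[0,x^0]$ for $x>x^0$. Hence an optimal descending path is constant from period $1$ on, at a level in $[0,x^0]$.*

**(c)** *$V_a>V_d=f$ on $(0,x^0)$, and $V_d>V_a=f$ on $(x^0,1]$. At $0,x^0,x^1,\dots$ we have $V_a=V_m=V_c$. Hence the first step of a monotonic path has the sign of $h(x)-x$.*

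**(d)** *$V_m$ is concave and nondecreasing, and it is strictly increasing on $[0,x^0]$. It is strictly increasing on $[0,1]$ if $u$ is strictly increasing in $x$.*

Every monotonic path therefore comes to rest. We call its final level the *terminal stock*.

**Corollary 3.2.** *Under the same assumptions, the following hold.*

**(a)** *A monotonic path is time-consistent if and only if its terminal stock is $0$ or $x^0$.*

**(b)** *If $f$ is differentiable at $x^0$, the terminal stock is $x^0$ only for paths starting at some $x^i$, $i\ge0$. In particular, $H_d(x)\subset[0,x^0)$ for $x>x^0$.*

**(c)** *If in addition $f'(0+)=+\infty$, a monotonic path is time-consistent if and only if it starts at one of $0,x^0,x^1,\dots$.*

These statements cover Propositions 3.2–3.5 and Corollary 3.6 of [1]. The uniqueness in Theorem 3.1(b) strengthens Proposition 3.4(b) there, and Corollary 3.2(a) is an exact criterion that needs no further condition.

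The three exceptions mentioned in the Introduction are the half-open interval in Corollary 3.2(b), the conclusion of Corollary 3.2(c), and the last sentence of Theorem 3.1(d). They appear without our additional conditions in Proposition 3.4(a), Corollary 3.6 and Proposition 3.5(b) of [1]. For the last one, no condition is added if "increasing in $x$" in [1] is read strictly.

## 4. COUNTEREXAMPLES

The condition at $0$ in Corollary 3.2(c) cannot be dropped, even for smooth utility. In the logistic models of [3, 4], which are used in [1], $h(x)=4x(1-x)$. The completely optimal path from $1$ is $1,0,0,\dots$. It is a time-consistent monotonic path, although $1$ is not one of $0,x^0,x^1,\dots$.

For the other two conditions, we follow the method of Boldrin and Montrucchio [3] and prescribe the policy and value functions. Let
$$\rho=\tfrac1{200},\qquad \Gamma(x)=[0,\min\{3x,1\}],\qquad h(x)=3x-\tfrac94x^2,\qquad W(x)=10^4x-100x^2,$$
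and define
$$\ell(x,y)=(y-h(x))^2+30\max\{h(x)-y,0\},\qquad u(x,y)=W(x)-\rho W(y)-\ell(x,y).$$

**Proposition 4.1.** **(a)** *This economy satisfies $(A.\Gamma)$, $(A.U)$ and $(A.H)$, with $x^0=8/9$ and with $u$ nonnegative and strictly increasing in $x$. For every $x>x^0$, $H_d(x)=\{x^0\}$, so the monotonic path from $x$ is time-consistent.*

**(b)** *There are constants $C,q>0$ such that the economy with utility $\min\{u(x,y),C-qy\}$ also satisfies the three assumptions, has nonnegative utility, and has $V_m$ constant near $1$.*

## 5. DISCUSSION

To show that a descending planner stays put below $x^0$, the proof in [1] needs the sign of $\rho u_1(x,x)+u_2(x,x)$, where subscripts denote partial derivatives. It obtains this sign by treating the expression as nonincreasing in $x$. Concavity alone does not justify that step. If $u$ is a linear function minus $(x-\kappa y)^2$ with $\rho<\kappa<1$, the expression has slope $2(\kappa-\rho)(1-\kappa)>0$. Our proof avoids the step, because a profitable move in one direction already rules out the other.

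A related line of work is that of Huang, Pouzo and Rodríguez-Clare [5], who locate steady states through a function of the primitives under monotonicity conditions. Our two lemmas need only concavity and a single-valued policy. As a result, the agreement in direction does not depend on unimodality.

**Proposition 5.1.** *Assume $(A.\Gamma)$ and $(A.U)$, and replace $(A.H)$ by the requirement that the optimal policy be a continuous function $h$. Then $V_a(x)>V_d(x)$ if $h(x)>x$, and $V_a(x)<V_d(x)$ if $h(x)<x$.*

## References

[1] K. Akao, The monotonic path and its value loss when an optimal path is non-monotonic, Commun. Optim. Theory 2025 (2025), 50.

[2] L.M. Benveniste, J.A. Scheinkman, On the differentiability of the value function in dynamic models of economics, Econometrica 47 (1979), 727–732.

[3] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Economic Theory 40 (1986), 26–39.

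[4] R. Deneckere, S. Pelikan, Competitive chaos, J. Economic Theory 40 (1986), 13–25.

[5] Z. Huang, D. Pouzo, A. Rodríguez-Clare, Characterizing optimality in dynamic settings: A monotonicity-based approach, working paper, 2025.

[6] M.A. Khan, T. Mitra, On the existence of a stationary optimal stock for a multi-sector economy: A primal approach, J. Economic Theory 40 (1986), 319–328.

[7] K. Nishimura, M. Yano, Nonlinear dynamics and chaos in optimal growth: An example, Econometrica 63 (1995), 981–1001.

[8] N.L. Stokey, R.E. Lucas Jr., with E.C. Prescott, Recursive Methods in Economic Dynamics, Harvard University Press, 1989.

## 6. APPENDIX

### 6.1. Two lemmas

**Lemma 6.1.** *If $V_a(x)>f(x)$, the constant path is the only optimal descending path from $x$. The same holds with the two directions interchanged.*

*Proof.* Let $\mathbf a$ be an ascending and $\mathbf d$ a descending path from $x$, neither constant. The weights $w_t=(1-\rho)\rho^{t-1}$, $t\ge1$, sum to one, and $\sum w_td_t<x<\sum w_ta_t$. Choose $\lambda\in(0,1)$ so that $\mathbf z=\lambda\mathbf a+(1-\lambda)\mathbf d$ satisfies $\sum w_tz_t=x$. Then also $\sum w_tz_{t-1}=(1-\rho)x+\rho x=x$. Concavity and Jensen's inequality give
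$$\lambda U(\mathbf a)+(1-\lambda)U(\mathbf d)\le U(\mathbf z)\le\frac{u(x,x)}{1-\rho}=f(x).$$
So if either path has value above $f(x)$, the other has value below it. □

Call a stock $z$ *exact* for problem $j\in\{a,d\}$ if $V_j(z)=V_c(z)$.

**Lemma 6.2.** *Let $h(x)\in\Gamma_j(x)$ and $y\in H_j(x)$. If $z$ is exact for $j$ and lies in the closed interval with endpoints $y$ and $h(x)$, then $z=y$.*

*Proof.* Put $Q(w)=u(x,w)+\rho V_c(w)$. Since $z\in\Gamma_j(x)$ is exact and $V_j\le V_c$,
$$Q(z)\le V_j(x)\le Q(y).$$
But $Q$ is concave with unique maximizer $h(x)$, so it increases strictly on the way from $y$ to $h(x)$. Hence $z=y$. □

### 6.2. Theorem 3.1

**(a)–(c).** The completely optimal paths from $0,x^0,x^1,\dots$ are ascending, so these stocks are exact for $a$. From $0$ and $x^0$ the unique completely optimal path is constant. At these two stocks, therefore, $V_a=V_d=V_c=f$ and $H_a(x)=H_d(x)=\{x\}$.

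By (2.1), Lemma 6.2 applied to these exact stocks gives
$$H_a([x^{i+1},x^i])\subset[x^i,x^{i-1}],\qquad H_a(x^{i+1})=\{x^i\},\qquad H_d((x^0,1])\subset[0,x^0].$$
(For $i=0$ the upper bound $x^{-1}=1$ is automatic.) In particular, the constant path is not an optimal ascending path from any $x\in(0,x^0)$, nor an optimal descending path from any $x>x^0$. Lemma 6.1 now yields
$$\begin{aligned}V_a(x)>f(x)=V_d(x),\quad H_d(x)=\{x\}&\qquad(0<x<x^0),\\ V_d(x)>f(x)=V_a(x),\quad H_a(x)=\{x\}&\qquad(x^0<x\le1).\end{aligned}$$
The statements about paths follow by iterating $H_a$ and $H_d$.

**(d).** By (c), $V_m$ equals $V_a$ on $[0,x^0]$ and $V_d$ on $[x^0,1]$, so it is concave on each interval. Moreover, $V_m\le V_c$ with equality at $x^0$. For $x<x^0<x'$ it follows that
$$\frac{V_m(x^0)-V_m(x)}{x^0-x}\ge\frac{V_c(x^0)-V_c(x)}{x^0-x}\ge\frac{V_c(x')-V_c(x^0)}{x'-x^0}\ge\frac{V_m(x')-V_m(x^0)}{x'-x^0}.$$
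The slope thus does not rise at $x^0$, and $V_m$ is concave on $[0,1]$.

Raising the initial stock of a descending path leaves it a descending path and does not lower its value. Hence $V_m=V_d$ is nondecreasing on $[x^0,1]$, and strictly increasing there if $u$ is strictly increasing in $x$. Finally, $V_m(1)\ge f(1)>f(x^0)=V_m(x^0)$, so concavity makes $V_m$ strictly increasing on $[0,x^0]$. □

### 6.3. Corollary 3.2

**(a)** If the terminal stock $z$ is neither $0$ nor $x^0$, then $V_m(z)>f(z)$, so the constant tail is not a monotonic path. Now let $z\in\{0,x^0\}$. If the path is ascending, it stays in $[0,x^0]$, where $V_m=V_a$, and its tails are optimal ascending paths. If it is descending, every proper tail is the constant path at $z$, which is completely optimal.

**(b)** A supporting line of $V_c$ at $x^0$ lies above $f$ and touches it at $x^0$, so it is the tangent to $f$. This is the argument of Benveniste and Scheinkman [2], and it gives $V_c(z)-f(z)=o(|z-x^0|)$.

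Let a monotonic path $\mathbf x$ first reach its terminal stock $x^0$ in period $T\ge1$. By Theorem 3.1, $x_0,\dots,x_T$ is strictly monotone. Let $\mathbf x^*$ be the completely optimal path from $x_0$, and put $\mathbf z=(1-\varepsilon)\mathbf x+\varepsilon\mathbf x^*$. For small $\varepsilon>0$, the path that follows $\mathbf z$ up to period $T$ and then stays at $z_T$ is still ascending or descending. Since $|z_T-x^0|\le\varepsilon$,
$$V_m(x_0)\ge U(\mathbf z)-\rho^T\{V_c(z_T)-f(z_T)\}\ge(1-\varepsilon)V_m(x_0)+\varepsilon V_c(x_0)-o(\varepsilon).$$
Hence $V_m(x_0)=V_c(x_0)$ and $\mathbf x=\mathbf x^*$. Because $h<x^0$ on $(x^0,1]$, this path is ascending. Reading it backward from $x_T=x^0$ gives $x_0=x^T$.

**(c)** A monotonic path from $x>0$ can end at $0$ only if $y=0$ maximizes $u(x,y)+\rho f(y)$ on $[0,x]$. The right derivative of the concave function $u(x,\cdot)$ at $0$ is not $-\infty$, so $f'(0+)=+\infty$ excludes this. The claim now follows from (a), (b) and Theorem 3.1(a). □

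### 6.4. Proposition 4.1

**(a)** The function $u$ is the minimum, over $\theta\in\{0,30\}$, of
$$v(x,y)=W(x)-\rho W(y)-(y-h(x))^2-\theta(h(x)-y).$$
On $[0,1]^2$ we have $0\le h\le1$, $|h'|\le3$ and $h''=-9/2$. Therefore
$$v_1\ge9000,\qquad -51\le v_2\le-18,\qquad v_{11}\le-56,\qquad v_{22}=-1,\qquad |v_{12}|\le6.$$
So $u$ is strictly concave, is strictly increasing in $x$, and satisfies $(A.U)$. As $u(0,0)=0$, we also have $u\ge9000x-51y\ge0$ on $D$.

The value of any path telescopes to $W(x_0)-\sum_{t\ge1}\rho^{t-1}\ell(x_{t-1},x_t)$, and $\ell\ge0$ vanishes exactly on the graph of $h$. Thus $V_c=W$, and $(A.H)$ holds with policy $h$, $x^p=2/3$ and $x^0=8/9$. Assumption $(A.\Gamma)$ is clear.

For $x>x^0$, Theorem 3.1 shows that $H_d(x)$ is the set of maximizers on $[0,x^0]$ of the concave function
$$g_x(y)=u(x,y)+\rho f(y)=W(x)-\ell(x,y)-\tfrac1{199}\ell(y,y).$$
Since $h'(x^0)=-1$ and $3/4\le h(x)<x^0$, its left derivative at $x^0$ is
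$$\tfrac{60}{199}-2(x^0-h(x))\ge\tfrac{60}{199}-\tfrac5{18}>0.$$
Hence $H_d(x)=\{x^0\}$, and Corollary 3.2(a) gives time consistency.

**(b)** Put $q=-u_2(1,x^0)>0$; the derivative exists because $h(1)\ne x^0$. As $u$ is strictly concave and strictly increasing in $x$, the function $u(x,y)+qy$ attains its maximum on $D$ only at $(1,x^0)$. Choose $C$ below this maximum but above the maxima of the same function on the diagonal and on the graph of $h$.

Then $\tilde u=\min\{u,C-qy\}$ is nonnegative, is at most $u$, and equals $u$ on those two sets. It therefore satisfies $(A.U)$ and has the same $f$, $V_c$ and $h$. Near $(1,x^0)$ it equals $C-qy$. For $x$ near $1$, the concave function $\tilde u(x,\cdot)+\rho f$ thus has the same positive left derivative at $x^0$ as $g_1$. It follows that $V_m(x)=C-qx^0+\rho f(x^0)$ for all such $x$. □

### 6.5. Proposition 5.1

Let $h(x)>x$; the other case is symmetric. By Lemmas 6.1 and 6.2, it suffices to find a stock in $(x,h(x)]$ that is exact for $a$. Let $s$ be the least fixed point of $h$ above $x$, and let $\{x_t\}$ be the orbit of $x$. The orbit increases as long as it is below $s$. If it stays below $s$ forever, $h(x)$ is exact.

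Otherwise, $x_{T-1}<s\le x_T$ for a first $T\ge1$. Put $z_T=s$. For $t=T-1,\dots,1$, the intermediate value theorem gives $z_t\in(x_{t-1},x_t]$ with $h(z_t)=z_{t+1}$. The orbit of $z_1\in(x,h(x)]$ rises to $s$ and stays there, so $z_1$ is exact. □
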